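# Escaping limit cycles without projections: A short convergence proof for adaptive extragradient

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Pethick, Latafat, Patrinos, Fercoq and Cevher (2022), which establishes convergence of an adaptive extragradient method under the *weak Minty variational inequality* (MVI). The proof covers constraints, variable parameters and the whole range $\rho>-1/(2L)$. It uses no halfspace projections, averaged operators or cocoercivity. Its only external input is Minty's theorem, which is already needed to define the method. Convergence of the iterates is obtained under a weaker stepsize condition than the original one. We also show that the $\liminf$ in the published rate constant must be read as an infimum if the rate is to hold at every iteration. With the constant as printed, we prove the rate from some iteration on.

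## 1 Introduction

Adversarial training and multi-agent learning lead to minimax problems that lack convex-concave structure. On such problems, standard first order methods can be attracted to cycles containing no stationary point (Hsieh et al., 2021), so global guarantees require some assumption on the problem.

One such assumption is the weak MVI of Diakonikolas et al. (2021), in which a parameter $\rho$ measures the permitted failure of monotonicity. Pethick et al. (2022) showed that an adaptive version of extragradient, called AdaptiveEG+, solves $L$-Lipschitz problems of this class whenever $\rho>-1/(2L)$, even with constraints or regularizers. Their proof identifies each iteration with a relaxed projection onto a halfspace, and then applies the theory of averaged operators and Fejér monotone sequences.

**Contributions.** We show that this theory can be dispensed with.

1. We prove all three assertions of Pethick et al. (2022, Thm. 3.1): the rate, the optimality of limit points, and the convergence of the iterates. The complete argument (Appendix B.1) consists of two expanded squares and a passage to a subsequence.
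2. For convergence of the iterates, the argument needs only $\liminf_k\gamma_k<1/L$, where the original asks for $\limsup_k\gamma_k<1/L$. Here $\gamma_k$ is the extrapolation stepsize.
3. We correct a slip in the published rate constant and show by example that the correction is necessary.

**Related work.** The projection viewpoint comes from the monotone literature (Solodov & Tseng, 1996; Giselsson, 2021). It has remained central under the weak MVI, both for the preconditioned proximal point method (Evens et al., 2023) and for the inexact proximal scheme of Pethick et al. (2025), which reaches $\rho>-1/L$. Elementary proofs of rates for nonadaptive schemes are surveyed by Tran-Dinh (2023).

Expanding the squared distance for an adaptive step goes back to Polyak (1969). The closest work to ours in this respect is Yoon et al. (2026, Lem. 3.2 and Thm. 3.4). They obtain rates in this way for monotone equations, corresponding below to $A\equiv0$, $\delta_k=0$ and $\lambda_k=1$, and our descent estimate extends their computation. Pethick et al. (2022, Cor. 3.2) also expand the square for constant stepsizes, but rely on their main theorem for the asymptotic claims. Alcantara (2026, Prop. 3.1) analyzes abstract forward iterations similarly, and obtains convergence from a demiclosedness hypothesis and Opial's argument. His "Lipschitz recovery" estimates play the role of our (B.3).

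The other ingredients are also classical. Inequality (B.1) is the relative error condition of Solodov & Svaiter (1999), the equivalence (2.3) is the usual fixed point form of an inclusion, and the final step is the basic observation behind Fejér monotonicity. Our contribution is to show that these few steps suffice for the entire theorem.

## 2 Problem formulation and preliminaries

The problem is to find $z\in\mathbb R^n$ with

$$0\in Tz:=Az+Fz. \tag{2.1}$$

Its solution set is written $\operatorname{zer}T$. We keep the hypotheses of Pethick et al. (2022); terminology is recalled in Appendix A.

**Assumption I.**

(i) $A:\mathbb R^n\rightrightarrows\mathbb R^n$ is maximally monotone.

(ii) $F:\mathbb R^n\to\mathbb R^n$ is $L$-Lipschitz, with $L>0$.

(iii) There are $\rho>-1/(2L)$ and a nonempty set $\mathcal S^\star\subseteq\operatorname{zer}T$ such that

$$\langle v,z-z^\star\rangle\ge\rho\|v\|^2\qquad\text{whenever } v\in Tz \text{ and } z^\star\in\mathcal S^\star. \tag{2.2}$$

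For $\gamma>0$, put

$$J_\gamma:=(\mathrm{id}+\gamma A)^{-1},\qquad H_\gamma:=\mathrm{id}-\gamma F.$$

The resolvent $J_\gamma$ is an everywhere defined nonexpansive map (Appendix A). For every $\gamma>0$,

$$v\in Tz\iff z=J_\gamma(H_\gamma z+\gamma v), \tag{2.3}$$

since both sides say that $v-Fz\in Az$.

## 3 Analyzing AdaptiveEG+ directly

We write the method in terms of its residual $v^k$.

> **Algorithm 1** (AdaptiveEG+; Pethick et al., 2022)
>
> **Initialize** $z^0\in\mathbb R^n$, $\;\lambda_k\in(0,2)$, $\;\gamma_k\in\big(\max\{0,-2\rho\},\,1/L\big]$, $\;\delta_k\in(-\gamma_k/2,\,\rho]$.
>
> **Repeat** for $k=0,1,\dots$
>
> 1. $\bar z^k=J_{\gamma_k}(H_{\gamma_k}z^k)$
> 2. $d^k=z^k-\bar z^k$, $\quad v^k=\dfrac{H_{\gamma_k}z^k-H_{\gamma_k}\bar z^k}{\gamma_k}$, $\quad t_k=\delta_k+\dfrac{\langle v^k,d^k\rangle}{\|v^k\|^2}$
> 3. $z^{k+1}=z^k-\lambda_kt_kv^k$

The stepsize $\alpha_k$ of the original paper is $t_k/\gamma_k$, and the quantity bounded there is exactly $\|v^k\|^2$. If $v^k=0$, every value of $t_k$ gives $z^{k+1}=z^k$, and we set $t_k=\delta_k+\gamma_k/2$.

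The proof is short because two elementary relations are used repeatedly. The first is the Lipschitz inequality between $z^k$ and $\bar z^k$, which bounds $t_k$ from below and $\|d^k\|$ from above. The second is (2.3), which shows that $v^k\in T\bar z^k$, controls $\bar z^k$ in terms of $z^k$, and identifies limit points.

**Theorem 3.1.** *Let Assumption I hold, and run Algorithm 1 with*

$$\liminf_{k\to\infty}\lambda_k(2-\lambda_k)>0,\qquad \liminf_{k\to\infty}(\delta_k+\gamma_k/2)>0.$$

*Put $\varepsilon_k:=\lambda_k(2-\lambda_k)(\delta_k+\gamma_k/2)^2$ and $\kappa:=\inf_k\varepsilon_k$. Then every $z^\star\in\mathcal S^\star$ satisfies $\sum_{k\ge0}\varepsilon_k\|v^k\|^2\le\|z^0-z^\star\|^2$, and hence, for all $m\ge0$,*

$$\min_{k=0,\dots,m}\|v^k\|^2\le\frac{\|z^0-z^\star\|^2}{\kappa(m+1)}. \tag{3.1}$$

*Furthermore:*

*(i) The sequence $(\bar z^k)$ is bounded, and each of its limit points lies in $\operatorname{zer}T$.*

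*(ii) If $\liminf_k\gamma_k<1/L$ and $\mathcal S^\star=\operatorname{zer}T$, then $(z^k)$ and $(\bar z^k)$ converge to a common point of $\operatorname{zer}T$.*

Note that $\kappa>0$, because the numbers $\varepsilon_k$ are positive and have a positive lower limit.

### 3.1 The rate constant

Pethick et al. (2022) print (3.1) with $\liminf_k\varepsilon_k$ in place of $\inf_k\varepsilon_k$. The two agree for constant parameters. In general their telescoping argument yields the infimum, and the printed inequality can fail (Example 1). It does hold eventually.

**Corollary 3.2** (the printed constant). *Under the hypotheses of Theorem 3.1, $\min_{k\le m}\|v^k\|^2=o(1/m)$. Moreover, for each $z^\star\in\mathcal S^\star$, inequality (3.1) holds with $\kappa$ replaced by $\liminf_k\varepsilon_k$ for all sufficiently large $m$.*

### 3.2 Comparison with the projection argument

The original proof uses a two-part auxiliary lemma, a family of halfspaces, and six results from Bauschke & Combettes (2017), abbreviated BC below. The table shows what replaces each step.

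| Task | Pethick et al. (2022) | Appendix B.1 |
|---|---|---|
| Lower bound on the step | Cocoercivity of $H_\gamma$ (lemma; BC Prop. 4.11) | Square (B.1) |
| Descent | Halfspace, projection formula, firm nonexpansiveness, averagedness (BC Cor. 4.41, Prop. 4.35) | Expand $\lVert z^{k+1}-z^\star\rVert^2$ |
| Boundedness of $\bar z^k$ | Lipschitz continuity of resolvents (BC Cor. 23.9) | The same fact, with (2.3) at $z^\star$ |
| Limit points | Closedness of the graph (BC Prop. 20.38) | Take limits in (2.3) |
| Control of $d^k$ | Strong monotonicity of $H_\gamma$ (lemma) | Triangle inequality in (B.1) |
| Convergence | Fejér convergence theorem (BC Thm. 5.5) | One subsequence, then (B.2) and (B.3) |

The last row accounts for the weaker hypothesis in (ii). The original argument first shows that $d^k\to0$ along the whole sequence. We need this along one subsequence only, because the estimate that bounds $\bar z^k$ also transfers convergence from $z^k$ to $\bar z^k$.

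## 4 Constructing counterexamples

Two monotone linear problems show the limits of the statement. In both, $A\equiv0$, $L=1$, $\rho=\delta_k=0$ and $\mathcal S^\star=\operatorname{zer}T=\{0\}$. The computations are in Appendix C.

**Example 1** (slow start). Let $F=\mathrm{id}$ on $\mathbb R$, $z^0=1$ and $\gamma_k=1/2$. Fix any $m\ge256$, and take $\lambda_k=1/m$ for $k<m$ and $\lambda_k=1$ for $k\ge m$. Then (3.1) fails at this $m$ if $\kappa$ is replaced by $\liminf_k\varepsilon_k$.

**Example 2** (largest stepsize). Let $F(x,y)=(x,y/2)$ on $\mathbb R^2$, $z^0=(1,1)$ and $\gamma_k=\lambda_k=1$. Then $z^k\to(1,0)\notin\operatorname{zer}T$. Thus the stepsize condition in Theorem 3.1(ii) cannot be dropped.

## 5 Conclusion

The convergence theorem for AdaptiveEG+ follows from the Lipschitz inequality, the weak MVI and the fixed point form of the inclusion, with no intermediate operator theory. The direct argument also identifies the rate constant that is valid at every iteration. It shows that convergence of the iterates needs only a subsequence of stepsizes bounded away from $1/L$.

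## A Preliminary definitions

An operator $A$ is *monotone* if $\langle a-a',p-p'\rangle\ge0$ whenever $a\in Ap$ and $a'\in Ap'$. It is *maximally monotone* if it also has no proper monotone extension. A map is *nonexpansive* if it is $1$-Lipschitz.

Minty's theorem (1962) states that $\mathrm{id}+\gamma A$ is surjective when $A$ is maximally monotone and $\gamma>0$. Thus $J_\gamma$ is defined everywhere. If $p\in J_\gamma x$ and $p'\in J_\gamma x'$, monotonicity gives $\|p-p'\|^2\le\langle x-x',p-p'\rangle$. By Cauchy–Schwarz, $J_\gamma$ is single-valued and nonexpansive.

## B Proofs

### B.1 Proof of Theorem 3.1

*Rate.* Let $z^\star\in\mathcal S^\star$. Since $d^k-\gamma_kv^k=\gamma_k(Fz^k-F\bar z^k)$,

$$\|d^k-\gamma_kv^k\|\le\gamma_kL\|d^k\|. \tag{B.1}$$

Squaring and using $\gamma_kL\le1$ gives $\langle v^k,d^k\rangle\ge\frac{\gamma_k}{2}\|v^k\|^2$, so $t_k\ge\delta_k+\gamma_k/2>0$.

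Step 1 of the algorithm reads $\bar z^k=J_{\gamma_k}(H_{\gamma_k}\bar z^k+\gamma_kv^k)$, so $v^k\in T\bar z^k$ by (2.3). From (2.2) and $\delta_k\le\rho$,

$$\langle v^k,z^k-z^\star\rangle\ge\langle v^k,d^k\rangle+\delta_k\|v^k\|^2=t_k\|v^k\|^2.$$

Therefore

$$
\begin{aligned}
\|z^k-z^\star\|^2-\|z^{k+1}-z^\star\|^2
&=2\lambda_kt_k\langle v^k,z^k-z^\star\rangle-\lambda_k^2t_k^2\|v^k\|^2\\
&\ge\lambda_k(2-\lambda_k)t_k^2\|v^k\|^2\;\ge\;\varepsilon_k\|v^k\|^2.
\end{aligned}
\tag{B.2}
$$

Summing gives $\sum_k\varepsilon_k\|v^k\|^2\le\|z^0-z^\star\|^2$. As $\varepsilon_k\ge\kappa>0$, this proves (3.1) and shows that $v^k\to0$.

*(i)* By (2.3), $z^\star=J_{\gamma_k}(H_{\gamma_k}z^\star)$. Since $J_{\gamma_k}$ is nonexpansive and $H_{\gamma_k}$ is $2$-Lipschitz,

$$\|\bar z^k-z^\star\|\le2\|z^k-z^\star\|. \tag{B.3}$$

The right side is nonincreasing by (B.2), so $(\bar z^k)$ is bounded. By (2.3) with $\gamma=1$, we have $\bar z^k=J_1(H_1\bar z^k+v^k)$. By continuity, every limit point $p$ satisfies $p=J_1(H_1p)$, that is, $0\in Tp$.

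*(ii)* Choose $q<1$ and, using (i), a subsequence along which $\gamma_kL\le q$ and $\bar z^k\to p\in\operatorname{zer}T=\mathcal S^\star$. Along it, (B.1) and the triangle inequality give $(1-q)\|d^k\|\le\|v^k\|/L\to0$, and thus $\|z^k-p\|\to0$. The full sequence $\|z^k-p\|$ is nonincreasing by (B.2) with $z^\star=p$, so $z^k\to p$. Then (B.3) with $z^\star=p$ gives $\bar z^k\to p$. ∎

### B.2 Proof of Corollary 3.2

By Theorem 3.1, $\sum_k\|v^k\|^2<\infty$. At least $(m+1)/2$ indices satisfy $m/2\le k\le m$, so

$$(m+1)\min_{k\le m}\|v^k\|^2\le2\sum_{k\ge m/2}\|v^k\|^2\longrightarrow0.$$

The number $\liminf_k\varepsilon_k$ is positive and at most $(\rho+1/(2L))^2$, so the second claim follows when $z^0\ne z^\star$. When $z^0=z^\star$, both sides of the claimed inequality vanish by (3.1). ∎

## C Counterexamples

### C.1 Verification of Example 1

Here $\bar z^k=d^k=v^k=z^k/2$ and $t_k=1$, so $z^{k+1}=(1-\lambda_k/2)z^k$. For $k\le m$, Bernoulli's inequality gives $z^k=(1-\frac1{2m})^k\ge\frac12$, whence $|v^k|^2\ge\frac1{16}$. Also $\liminf_k\varepsilon_k=\frac1{16}$. With this constant, (3.1) would imply $\frac1{16}\le\frac{16}{m+1}$, which is false for $m\ge256$. ∎

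### C.2 Verification of Example 2

If $z^k=(1,y)$ with $y\ne0$, then $\bar z^k=(0,y/2)$, $d^k=(1,y/2)$, $v^k=(0,y/4)$ and $t_k=2$. Hence $z^{k+1}=(1,y/2)$, and by induction $z^k=(1,2^{-k})$. ∎
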